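# Elbows in Outlier-Robust Optimal Transport: Normal Approximation, Uniqueness, and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outlier-robust Wasserstein distance discards a prescribed fraction of mass from each of two distributions. Plotted against that fraction, it is known to have an elbow at the true contamination level when the outliers are distant. We ask what the *absence* of an elbow implies. When the two fractions vary separately, elbows turn out to be the only obstruction to regularity, and convexity makes them rare. Our main result is a Berry–Esseen theorem for the empirical robust cost with the optimal rate $N^{-1/2}$ and an absolute constant. It holds for all distributions on all bounded Polish spaces, on average over the discarded fractions and over the division of the $N$ observations between the two samples. On compact spaces, the dual potential is unique for all but countably many fractions and is stable on average, with optimal exponents. No connectivity, dimension, or smoothness assumption is needed. Normality and uniqueness can both fail at every fraction if the two fractions are kept equal.

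## 1 Introduction

Statistical inference with optimal transport (OT) depends on the behavior of the Kantorovich potentials. When they are not unique, empirical transport costs can have non-Gaussian fluctuations, and small changes to the data can move the potentials far. The usual remedy is a geometric assumption, such as a connected support or a Poincaré inequality.

Nietert, Cummings, and Goldfeld (2021), henceforth NCG, studied a variant of OT built for a different purpose, namely resistance to outliers. Their distance with robustness radii $\varepsilon,\varepsilon'$ has $p$th power

$$
\Psi(\mu,\nu):=\mathsf W_p^{\varepsilon,\varepsilon'}(\mu,\nu)^p=\inf\Big\{\int d^p\,\mathrm d\pi:\ \pi\in\mathcal P(\mathcal X^2),\ \pi_1\le\frac{\mu}{1-\varepsilon},\ \pi_2\le\frac{\nu}{1-\varepsilon'}\Big\}.\tag{1}
$$

They focus on the symmetric case $\varepsilon=\varepsilon'$ and use the one-sided case $\varepsilon'=0$ for generative modeling. They show that the dual potential locates the outliers. They also show that distant outliers create an *elbow*, a jump in the slope of the cost as a function of the radius, and they propose using it to select the radius.

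We ask the converse question: *if this scalar curve has no elbow, what can be said about the whole transport problem?*

### 1.1 Contributions

We show that the curve controls both the fluctuations and the potentials, provided the radii are not tied together.

- **Normal approximation.** The distance from the empirical robust cost to a Gaussian is bounded by one second difference of its mean (Proposition 1). These second differences telescope, which gives a universal Berry–Esseen theorem at the optimal rate (Theorem 1). The space and the distributions may change arbitrarily with the sample size.
- **Uniqueness and stability.** The potential is unique exactly when there is no elbow. On average over the radius, it is Lipschitz in total variation and $1/2$-Hölder in $\mathsf W_1$ (Theorem 2).
- **Estimation.** On $K$ points, the plug-in estimator has average error $O(n^{-1/2}+K/n)$ (Theorem 3). For the classical cost, the minimax error can be of order $\sqrt{K/(n\log n)}$.

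### 1.2 Related Work

The closest limit theorems are those of del Barrio and Loubes (2019) and del Barrio, González-Sanz, and Loubes (2024). They prove asymptotic normality of the empirical cost around its mean for fixed Euclidean distributions, under hypotheses that force unique potentials. Sommerfeld and Munk (2018) and Hundrieser et al. (2024) describe the non-Gaussian limits that arise without uniqueness. Álvarez-Esteban et al. (2008) treat trimmed distances on the line. Recent work determines the fluctuations in particular models, including quadratic matching on the torus (Feng and Mordant, 2026; Feng, 2026) and matchings in sparse random graphs (Glasgow et al., 2024). We know of no earlier normal approximation for an unregularized transport cost that is uniform over spaces and distributions.

Uniqueness of potentials is known under connectivity or non-degeneracy conditions (Staudt et al., 2022; Ford, 2026). On finite spaces, uniqueness for generic weights is classical. Quantitative stability has been obtained from convexity of the domain (Delalande and Mérigot, 2023) and from curvature bounds (Han and Zhu, 2026). Letrouit and Manole (2026) link it to Poincaré inequalities. We replace such hypotheses by an average over the radius.

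Several ingredients are borrowed. The lattice of potentials and the signs of second differences in assignment problems go back to Shapley (1962) and Shapley and Shubik (1971); see also Topkis (1978). Lemma 3 is a first-moment variant of Chatterjee's (2008) form of Stein's method. The passage from order preservation to $L^1$ and $L^2$ estimates follows Crandall and Tartar (1980) and Brezis and Strauss (1973). The guiding analogy is with ferromagnets, where a differentiable pressure gives a unique Gibbs state (Lebowitz and Martin-Löf, 1972) and finite susceptibility gives Gaussian fluctuations (Newman, 1980).

**Notation and Preliminaries.** Let $(\mathcal X,d)$ be complete and separable, with diameter at most $1$. Fix $p\in[1,\infty)$ and put $c=d^p$. Radii lie in $[0,1/2]$, and we write $s=1/(1-\varepsilon)$ and $t=1/(1-\varepsilon')$. The letter $C$ denotes absolute constants, and $\|\gamma\|_{\mathsf{TV}}$ is the total mass of $|\gamma|$. The empirical measures $\hat\mu_n,\hat\nu_m$ come from independent samples $X_i\sim\mu$ and $Y_j\sim\nu$.

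Brackets $\langle\cdot\rangle$ denote either of two averages, and our bounds hold for both. In the first, $\varepsilon$ is uniform on $[0,1/2]$ and $\varepsilon'=0$. In the second, $(\varepsilon,\varepsilon')$ is uniform on $[0,1/2]^2$.

Adjoin an isolated point $\partial$ with $c(\partial,\cdot)=0$. Borel functions $u:\mathcal X\cup\{\partial\}\to[0,1]$ and $w:\mathcal X\to[0,1]$ form a *feasible pair* if $w(y)-u(x)\le c(x,y)$ everywhere. For finite positive measures $\alpha,\beta$, set

$$
V(\alpha,\beta)=\sup_{(u,w)\text{ feasible}}\int w\,\mathrm d\beta-\int u\,\mathrm d\alpha .
$$

For compactly supported $\mu,\nu$, Lemma 1 gives

$$
\Psi(\mu,\nu)=V\big(s\mu+(t-1)\delta_\partial,\ t\nu\big).\tag{2}
$$

This is the dual of NCG in other coordinates. Their potential $f$ corresponds to $u=\max f-f$, $w=f^c+\max f$, and $u(\partial)=\operatorname{Range}(f)$.

## 2 Normal Approximation of $\mathsf W_p^{\varepsilon,\varepsilon'}$

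For a random variable $Z$ with variance $\sigma^2$, define

$$
\mathsf e(Z)=\sigma^2\,\mathsf W_1\big(\operatorname{Law}(Z),\ \mathcal N(\mathbb EZ,\sigma^2)\big).
$$

When $\sigma>0$, the standardized variable is at distance $\mathsf e(Z)/\sigma^3$ from $\mathcal N(0,1)$, as in the classical Berry–Esseen normalization. The $\mathsf W_1$ distance in the definition is at most $2\sigma$, so it is also at most $(4\mathsf e(Z))^{1/3}$, whatever the variance.

**Theorem 1 (Universal Berry–Esseen bound).** *For all $\mu,\nu\in\mathcal P(\mathcal X)$ and $N\ge6$,*

$$
\frac1N\sum_{N/3\le n\le 2N/3}\Big\langle\mathsf e\big(\sqrt N\,\Psi(\hat\mu_n,\hat\nu_{N-n})\big)\Big\rangle\le\frac C{\sqrt N}.
$$

*The rate is optimal, already on a two-point space.*

The theorem follows from a bound that involves no averaging. For $a\in(0,4]$ and $R\ge0$, put

$$
F_{n,m}=V\Big(a\sum_{i\le n}\delta_{X_i}+R\delta_\partial,\ \sum_{j\le m}\delta_{Y_j}\Big).
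$$

By (2) and homogeneity,

$$
\Psi(\hat\mu_n,\hat\nu_m)=\frac{F_{n,m}}{(1-\varepsilon')m}\qquad\text{for}\qquad a=\frac{(1-\varepsilon')m}{(1-\varepsilon)n},\quad R=\varepsilon'm.\tag{3}
$$

With $a,R$ fixed, increasing $n$ and decreasing $m$ raises the radius $\varepsilon$. The mean of $F$ along this path is a finite-sample version of the curve considered by NCG.

**Proposition 1 (Curvature controls normality).** *Fix $a\in(0,4]$, $R\ge0$, and $N\ge4$. For $n,m\ge2$ with $n+m=N$, let*

$$
\kappa_n=N\,\mathbb E\big[F_{n,m-2}-2F_{n-1,m-1}+F_{n-2,m}\big].
$$

*Then $\kappa_n\ge0$ and*

$$
\mathsf e\big(F_{n,m}/\sqrt N\big)\le\frac{96(1+\kappa_n)}{\sqrt N},\qquad \sum_{n=2}^{N-2}\kappa_n\le5N.
$$

*In particular, the error exceeds $\tau>0$ for at most $576\sqrt N/\tau$ values of $n$.*

The proof, in Appendix A.2, has two steps. Stein's method bounds the error by the expected *absolute* interactions between pairs of observations. In a transport problem these interactions have known signs, so the absolute values can be dropped. What remains is a second difference of the mean. The argument never linearizes the cost, and it does not require the empirical potentials to converge.

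**Example 1 (Equal radii).** Give $\{0,1,2\}$ the discrete metric, and let $\mu=\frac14\delta_0+\frac34\delta_1$ and $\nu=\frac14\delta_0+\frac34\delta_2$. Then

$$
\Psi(\hat\mu_n,\hat\nu_m)=1-\min\{1,\ s\hat\mu_n(0),\ t\hat\nu_m(0)\}.
$$

If $\varepsilon=\varepsilon'$ and $n/m$ has a positive finite limit, the rescaled fluctuations converge to a maximum of two independent centered Gaussians. This law is not Gaussian, because its left tail is lighter than its right tail. The dual is also degenerate. For every $h\in[0,1]$, the pair $u=w=(h,0,1)$ with $u(\partial)=1$ is optimal.

Both failures occur at *every* common radius, including zero, although $\Psi(\mu,\nu)=1-s/4$ is smooth along the diagonal. The elbow appears only when one crosses the diagonal.

**Remark 1 (Unbounded spaces and small scales).** Suppose both radii are at least $\varepsilon_0>0$, and drop the diameter bound. On the event

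$$
\mathsf W_p^{\varepsilon_0/2,\,\varepsilon_0/2}(\hat\mu_n,\hat\nu_m)^p<\varepsilon_0L/2,\tag{4}
$$

truncating the metric at $L^{1/p}$ leaves the statistic unchanged (Appendix A.3). On this event, $\Psi(\hat\mu_n,\hat\nu_m)/L$ therefore equals a variable covered by Theorem 1. For fixed $\mu,\nu$, tightness provides an $L$ for which (4) fails with exponentially small probability, with no moment assumption. One may also let $L$ shrink with $N$ when the two samples are close.

**Remark 2 (General costs).** The proofs in this section use only that $c$ is measurable with values in $[0,1]$. Taking $c\in\{0,1\}$, $a=1$, and $R=0$ covers the matching number of every bipartite graph whose edges are determined by i.i.d. vertex types on each side. For all but $O(\sqrt N/\tau^3)$ divisions of $N$ vertices between the sides, the matching number is within $\tau\sqrt N$ of a Gaussian in $\mathsf W_1$.

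## 3 Structural Properties

From now on $\mathcal X$ is compact. A *potential* is a feasible pair whose components are $p$-Lipschitz on $\mathcal X$. The supremum in (2) is attained by a potential. Families of potentials are chosen measurably in the radii.

**Theorem 2 (Uniqueness and stability).** *Fix $\mu,\nu\in\mathcal P(\mathcal X)$ and $\varepsilon'\in[0,1/2]$. Let $(u_\varepsilon,w_\varepsilon)$ be optimal potentials.*

*(i) For $\varepsilon\in(0,1/2)$, all optimal $u$ agree on $\operatorname{supp}\mu$ if and only if $\Psi(\mu,\nu)$ is differentiable in the first radius at $\varepsilon$. This holds for all but countably many $\varepsilon$.*

*(ii) If the potentials $(u'_\varepsilon,w'_\varepsilon)$ have objective within $\tau$ of the optimum for each $\varepsilon$, then*

$$
\int_0^{1/2}\|u'_\varepsilon-u_\varepsilon\|_{L^1(\mu)}\,\mathrm d\varepsilon\le2\sqrt\tau .
$$

*(iii) If $(\tilde u_\varepsilon,\tilde w_\varepsilon)$ are optimal potentials for $\tilde\mu,\tilde\nu\in\mathcal P(\mathcal X)$, then $\int_0^{1/2}\|\tilde u_\varepsilon-u_\varepsilon\|_{L^1(\mu)}\,\mathrm d\varepsilon$ is at most*

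$$
\min\Big\{2\|\mu-\tilde\mu\|_{\mathsf{TV}}+2\|\nu-\tilde\nu\|_{\mathsf{TV}},\ \ 4\sqrt{p\,\mathsf W_1(\mu,\tilde\mu)+p\,\mathsf W_1(\nu,\tilde\nu)}\Big\}.
$$

*The exponents in (ii) and (iii) are optimal, already for $p=1$ on an interval.*

Part (ii) says that a nearly optimal critic is close to the true one at most radii. Part (iii) says that contamination at level $\tau$ moves the potential by $O(\tau)$ on average. The statements apply even when the supports are totally disconnected. The proof is in Appendix A.4.

## 4 Statistical Consequences

For fixed distributions, uniqueness gives a limit theorem along the full sequence of sample sizes.

**Corollary 1 (Gaussian limits away from elbows).** *Let $\varepsilon\in(0,1/2)$ and $\varepsilon'\in[0,1/2)$. Suppose $\Psi(\mu,\nu)$ has a partial derivative in each radius that is positive. Then, for any optimal potential $(u,w)$,*

$$
\sqrt n\,\big(\Psi(\hat\mu_n,\hat\nu_n)-\mathbb E\Psi(\hat\mu_n,\hat\nu_n)\big)\ \Rightarrow\ \mathcal N\big(0,\ s^2\operatorname{Var}_\mu u+t^2\operatorname{Var}_\nu w\big).
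$$

*For the one-sided distance, this holds at all but countably many radii.*

Centering at the population value requires control of the bias. Given an optimal potential for $(\mu,\nu)$, define the linearization error

$$
\operatorname{Rem}=\Psi(\tilde\mu,\tilde\nu)-\Psi(\mu,\nu)+s\int u\,\mathrm d(\tilde\mu-\mu)-t\int w\,\mathrm d(\tilde\nu-\nu).
$$

It is nonnegative by (2). At an elbow it can be of first order in the perturbation, but on average it is of second order.

**Theorem 3 (Quadratic remainder).** *For all $\mu,\nu,\tilde\mu,\tilde\nu\in\mathcal P(\mathcal X)$,*

$$
\langle\operatorname{Rem}\rangle\le C\big(\chi^2(\tilde\mu\|\mu)+\chi^2(\tilde\nu\|\nu)\big).
$$

*If $\mu$ and $\nu$ are each supported on at most $K$ points, the average bias of $\Psi(\hat\mu_n,\hat\nu_n)$ is at most $CK/n$, and*

$$
\Big\langle\big(\mathbb E|\Psi(\hat\mu_n,\hat\nu_n)-\Psi(\mu,\nu)|^2\big)^{1/2}\Big\rangle\le C\Big(\frac1{\sqrt n}+\frac Kn\Big).
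$$

**Remark 3 (Comparison with the classical cost).** For the discrete metric and zero radii, $\Psi=\frac12\|\mu-\nu\|_{\mathsf{TV}}$. Its minimax root mean squared error is of order $\sqrt{K/(n\log n)}$ when $n\gtrsim K/\log K$ and $\log n\lesssim\log K$ (Jiao et al., 2018). At $K=\sqrt n$ this is $n^{-1/4}$ up to a logarithm, whereas Theorem 3 gives $n^{-1/2}$.

## 5 Summary and Concluding Remarks

The dependence of the robust cost on its radii controls normal approximation, uniqueness of potentials, and stability. Since the relevant curves are convex with bounded slope, these properties hold at typical radii without geometric assumptions.

Theorem 1 has three limitations. It centers at the mean, so it does not remove the bias of empirical OT in high dimension. It controls the standardized statistic only when the variance is not too small. Finally, it averages over the division of the sample as well as the radii. We do not know whether the average over radii alone gives the same rate at $n=m$.

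## References

- P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, C. Matrán (2008). Trimmed comparison of distributions. *J. Amer. Statist. Assoc.* 103.
- H. Brezis, W. Strauss (1973). Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* 25.
- S. Chatterjee (2008). A new method of normal approximation. *Ann. Probab.* 36.
- L. Chen, L. Goldstein, Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer.
- M. Crandall, L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78.
- E. del Barrio, A. González-Sanz, J.-M. Loubes (2024). Central limit theorems for general transportation costs. *Ann. IHP Probab. Stat.* 60.
- E. del Barrio, J.-M. Loubes (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
- A. Delalande, Q. Mérigot (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172.
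- S. Feng (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.
- S. Feng, G. Mordant (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
- W. Ford (2026). Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.
- M. Glasgow, M. Kwan, A. Sah, M. Sawhney (2024). A central limit theorem for the matching number of a sparse random graph. arXiv:2402.05851.
- B.-X. Han, Z.-N. Zhu (2026). Stability of optimal transport on metric measure spaces. arXiv:2602.19175.
- S. Hundrieser, M. Klatt, A. Munk, T. Staudt (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* 30.
- J. Jiao, Y. Han, T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.
- J. Lebowitz, A. Martin-Löf (1972). On the uniqueness of the equilibrium state for Ising spin systems. *Comm. Math. Phys.* 25.
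- C. Letrouit, T. Manole (2026). Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659.
- C. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.
- S. Nietert, R. Cummings, Z. Goldfeld (2021). Outlier-robust optimal transport: duality, structure, and statistical analysis. arXiv:2111.01361.
- L. Shapley (1962). Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9.
- L. Shapley, M. Shubik (1971). The assignment game I: the core. *Int. J. Game Theory* 1.
- M. Sommerfeld, A. Munk (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.
- T. Staudt, S. Hundrieser, A. Munk (2022). On the uniqueness of Kantorovich potentials. arXiv:2201.08316.
- D. Topkis (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

## Appendix A: Proofs of Main Results

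### A.1 Preliminary Results

**Lemma 1 (Duality).** *Identity (2) holds for compactly supported $\mu,\nu$. If $\mathcal X$ is compact, the potentials form a compact set in the uniform norm, and one of them attains $V(\alpha,\beta)$.*

*Proof.* Let $\alpha,\beta$ have compact supports $A,B$ and masses $|\alpha|\ge|\beta|>0$. We claim that

$$
V(\alpha,\beta)=\min\Big\{\int c\,\mathrm d\pi:\ \pi_1\le\alpha,\ \pi_2=\beta\Big\}.\tag{5}
$$

Integrating the feasibility constraint gives "$\le$".

For the converse, adjoin to $B$ a point of mass $|\alpha|-|\beta|$ that has zero cost to all of $A$. For continuous costs on compact spaces, Kantorovich duality holds and is attained by continuous functions. Normalize them so that $w$ vanishes at the new point. We obtain $u\ge0$ on $A$ and $w$ on $B$, with $w-u\le c$, whose objective equals the minimum in (5).

Subtract $\min_Au$ from both functions. This does not lower the objective, and it ensures $w\le1$. Replace $(u,w)$ by $(u\wedge1,w\vee0)$, and extend by $u=1$ off $A$ and $w=0$ off $B$. The resulting pair is feasible, which proves (5).

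Now take $\alpha=s\mu+(t-1)\delta_\partial$ and $\beta=t\nu$. A plan in (5) has mass at least $1$ on $\mathcal X^2$, and normalizing that part gives a plan in (1) of no greater cost. Conversely, a plan in (1) is completed through $\partial$ at no cost. This proves (2).

Finally, given a feasible pair, replace $w$ by $1\wedge\inf_x(u(x)+c(x,\cdot))$ and then $u$ by $0\vee\sup_y(w(y)-c(\cdot,y))$. This raises $w$ and lowers $u$. The result is a potential, since $c$ is $p$-Lipschitz in each variable on $\mathcal X$. The Arzelà–Ascoli theorem completes the proof. ∎

We regard $z=(u,w)$ as a single function on the disjoint union $S=(\mathcal X\cup\{\partial\})\sqcup\mathcal X$. With $\gamma=(-\alpha)\oplus\beta$, we then have $V(\gamma)=\sup_z\int z\,\mathrm d\gamma$. Feasible pairs are closed under pointwise maxima and minima, and so are potentials.

**Lemma 2 (Supermodularity).** *For positive measures $\eta,\eta'$ on $S$,*

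$$
V(\gamma+\eta)+V(\gamma+\eta')\le V(\gamma+\eta+\eta')+V(\gamma).
$$

*Proof.* Take suprema in

$$
\int z\,\mathrm d(\gamma+\eta)+\int z'\,\mathrm d(\gamma+\eta')\le\int(z\vee z')\,\mathrm d(\gamma+\eta+\eta')+\int(z\wedge z')\,\mathrm d\gamma.\qquad∎
$$

Next, let $\omega=(\omega_1,\dots,\omega_N)$ have independent coordinates, and let $\omega'$ be an independent copy. A superscript lists the coordinates of $\omega$ that are replaced by those of $\omega'$. Write $[j]=\{1,\dots,j\}$.

**Lemma 3 (First-moment Stein bound).** *Let $f$ be measurable, and suppose that changing one coordinate changes $f$ by at most $b$. For $j\ne k$, put*

$$
\Delta_{jk}=\mathbb E\,|f(\omega)-f(\omega^j)-f(\omega^k)+f(\omega^{jk})|.
$$

*Then $\mathsf e(f(\omega))\le\frac32Nb^3+b^2\sum_{j\ne k}\Delta_{jk}$.*

*Proof.* We may assume that $F=f(\omega)$ is centered, with variance $\sigma^2>0$. For bounded $g,h$,

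$$
\operatorname{Cov}(g(\omega),h(\omega))=\frac12\sum_j\mathbb E\big[(g(\omega)-g(\omega^j))\,(h(\omega^{[j-1]})-h(\omega^{[j]}))\big].\tag{6}
$$

To see this, telescope $h(\omega)-h(\omega')$ and exchange $\omega_j$ with $\omega_j'$ in the $j$th term. Set

$$
A_j=f(\omega)-f(\omega^j),\qquad B_j=f(\omega^{[j-1]})-f(\omega^{[j]}),\qquad T=\frac12\sum_jA_jB_j .
$$

By (6), $\mathbb ET=\sigma^2$. Let $\psi$ have a $1$-Lipschitz derivative. Formula (6) and Taylor's theorem give

$$
|\mathbb E[F\psi(F)]-\mathbb E[T\psi'(F)]|\le Nb^3/4.
$$

Let $T^{(k)}$ be $T$ with $\omega_k$ replaced by a third independent copy. Apply (6) with $g=\mathbb E[T\mid\omega]$ and $h=\psi'\circ f$. By Jensen's inequality,

$$
|\operatorname{Cov}(T,\psi'(F))|\le\frac b2\sum_k\mathbb E|T-T^{(k)}|.
$$

For $j\ne k$, this replacement changes $A_j$ by $\Delta_{jk}$ in mean absolute value. The same holds for $B_j$ when $k>j$, because $\omega^{[j-1]}$ has the law of $\omega$ and is independent of $\omega_j'$. When $k<j$, $B_j$ does not change. The product $A_kB_k$ changes by at most $2b^2$. Hence

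$$
\mathbb E|T-T^{(k)}|\le b^2+b\sum_{j:\,j\ne k}\Delta_{jk}.
$$

Combining these bounds,

$$
|\mathbb E[F\psi(F)]-\sigma^2\mathbb E\psi'(F)|\le\frac34Nb^3+\frac{b^2}2\sum_{j\ne k}\Delta_{jk}.
$$

For each $1$-Lipschitz $\varphi$, the equation $\sigma^2\psi'(x)-x\psi(x)=\varphi(x)-\int\varphi\,\mathrm d\mathcal N(0,\sigma^2)$ has a solution whose derivative is $2\sigma^{-2}$-Lipschitz (Chen et al., 2011, Lemma 2.4, after rescaling). Taking the supremum over $\varphi$ proves the lemma. ∎

### A.2 Proof of Proposition 1

Adding an $X$-observation changes $V$ by an amount in $[-a,0]$. Adding a $Y$-observation changes it by an amount in $[0,1]$. Thus Lemma 3 applies to $F_{n,m}$ with $b=4$.

Fix $j\ne k$, and condition on the other $N-2$ observations. Write $v(\cdot)$ for the value of $V$ when the listed observations are added to these, and set

$$
D(x,y)=v(x,y)-v(x)-v(y)+v(\varnothing).
$$

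The expression inside the absolute value in $\Delta_{jk}$ equals

$$
D(\omega_j,\omega_k)-D(\omega_j',\omega_k)-D(\omega_j,\omega_k')+D(\omega_j',\omega_k').
$$

The four terms have the same law, so $\Delta_{jk}\le4\,\mathbb E|D(\omega_j,\omega_k)|$.

An $X$-observation subtracts a positive measure from $\gamma$, and a $Y$-observation adds one. By Lemma 2, $D\ge0$ when both observations come from the same sample, and $D\le0$ otherwise. In either case $\mathbb E|D|=|\mathbb ED|$. With $g(n,m)=\mathbb EF_{n,m}$, the three possible values of $\mathbb ED$ are

$$
\begin{aligned}
D_{XX}&=g(n,m)-2g(n-1,m)+g(n-2,m)\ \ge0,\\
D_{YY}&=g(n,m)-2g(n,m-1)+g(n,m-2)\ \ge0,\\
D_{XY}&=g(n,m)-g(n-1,m)-g(n,m-1)+g(n-1,m-1)\ \le0.
\end{aligned}
$$

Direct cancellation gives $D_{XX}+D_{YY}-2D_{XY}=\kappa_n/N$. Therefore $\kappa_n\ge0$ and

$$
\sum_{j\ne k}\Delta_{jk}\le4N^2(D_{XX}+D_{YY}-2D_{XY})=4N\kappa_n.
$$

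Lemma 3 now gives $\mathsf e(F_{n,m})\le96N+64N\kappa_n$. The first claimed bound follows because $\mathsf e$ is homogeneous of degree three.

For the second, put $q_n=g(n,N-n-2)-g(n-1,N-n-1)$. Then $q_n\in[-5,0]$ and $\kappa_n/N=q_n-q_{n-1}$, so the sum telescopes. The errors thus sum to at most $576\sqrt N$, and Markov's inequality gives the last claim. ∎

### A.3 Proofs of Theorem 1 and Remark 1

*Upper bound.* Let $N/3\le n\le2N/3$ and $m=N-n$. In (3) we have $a\in[1/4,4]$, $R\in[0,N/3]$, and $(1-\varepsilon')m\ge N/6$. Hence

$$
\mathsf e\big(\sqrt N\,\Psi(\hat\mu_n,\hat\nu_m)\big)\le6^3\,\mathsf e\big(F_{n,m}/\sqrt N\big).
$$

For each $n$, change variables from $(\varepsilon,\varepsilon')$ to $(a,R)$. At fixed $\varepsilon'$ we have $\mathrm d\varepsilon=(1-\varepsilon)\,\mathrm da/a\le4\,\mathrm da$. Also $\mathrm d\varepsilon'\le3\,\mathrm dR/N$. For the average over both radii, the left side of Theorem 1 is therefore at most

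$$
\frac C{N^2}\int_0^{N/3}\!\!\int_{1/4}^4\ \sum_{n=2}^{N-2}\mathsf e\big(F_{n,N-n}/\sqrt N\big)\,\mathrm da\,\mathrm dR.
$$

By Proposition 1, the sum is at most $576\sqrt N$ for each $(a,R)$. This proves the bound. For the one-sided average, set $R=0$ and integrate only in $a$.

*Optimality.* On $\{0,1\}$, take $\mu(0)=1/4$ and $\nu=\delta_0$. Then $\Psi(\hat\mu_n,\hat\nu_m)=(1-s\hat\mu_n(0))_+$. After multiplication by $\sqrt N$, its variance is of order one, uniformly in $n$ and the radii. Apart from one point, its support lies in a lattice with spacing of order $N^{-1/2}$. The matching Gaussian has expected distance at least a constant times $N^{-1/2}$ from this support, which bounds $\mathsf W_1$ from below. ∎

*Proof of Remark 1.* Let $H(M)$ be the least value of $\int(c\wedge L)\,\mathrm d\pi$ over plans of mass $M$ with $\pi_1\le s\hat\mu_n$ and $\pi_2\le t\hat\nu_m$. This function is convex and nonnegative.

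Suppose an optimizer for $H(1)$ gives mass $h>0$ to $\{c\ge L\}$. Deleting that mass shows that $H(1)-H(1-h)\ge Lh$. By convexity, $H(M)\ge L(M-1)$ for $M>1$.

Take $M=(1-\varepsilon_0/2)^{-1}$, so that $M^2\le s\wedge t$. Multiplying an optimal plan for the left side of (4) by $M$ gives a competitor for $H(M)$. On the event (4), it shows that $H(M)<M\varepsilon_0L/2=L(M-1)$, a contradiction. Hence the optimizer avoids $\{c\ge L\}$, and the two costs agree. ∎

### A.4 Proof of Theorem 2

From here on, $V(\gamma)$ is the maximum of $\int z\,\mathrm d\gamma$ over potentials, for any finite signed measure $\gamma$ on $S$.

Fix $\gamma$ and a probability measure $\rho$ on $S$. Put $\gamma_\theta=\gamma+\theta\rho$ and $\phi(\theta)=V(\gamma_\theta)$, and let $z_\theta$ be a maximizer. The function $\phi$ is convex with slopes in $[0,1]$. For every maximizer $z$ at $\theta$, the number $\int z\,\mathrm d\rho$ is a subgradient of $\phi$ there.

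**Lemma 4 (Varying one parameter).** *Let $I$ be a bounded interval.*

*(a) For all potentials $z,z'$ and all $h>0$,*

$$
h\|z-z'\|_{L^1(\rho)}\le\phi(\theta+h)+\phi(\theta-h)-\int(z+z')\,\mathrm d\gamma_\theta .
$$

*(b) Let $\eta$ be a positive measure. If $\tilde z_\theta$ is a maximizer for some $\tilde\gamma_\theta\le\gamma_\theta+\eta$ for each $\theta\in I$, then*

$$
\int_I\!\int(\tilde z_\theta-z_\theta)_+\,\mathrm d\rho\,\mathrm d\theta\le\eta(S).
$$

*If instead $\tilde\gamma_\theta\ge\gamma_\theta-\eta$, the same bound holds for $(z_\theta-\tilde z_\theta)_+$.*

*(c) For $\xi\in L^2(\rho)$,*

$$
\int_I\Big[V(\gamma_\theta+\xi\rho)-V(\gamma_\theta)-\int z_\theta\,\xi\,\mathrm d\rho\Big]\mathrm d\theta\le\int\xi^2\,\mathrm d\rho .
$$

*Proof.* (a) Test $\phi(\theta+h)$ with $z\vee z'$ and $\phi(\theta-h)$ with $z\wedge z'$, and add.

(b) Suppose $\gamma'\le\gamma''$ have maximizers $z',z''$. Then

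$$
\int(z'\wedge z'')\,\mathrm d\gamma'+\int(z'\vee z'')\,\mathrm d\gamma''=V(\gamma')+V(\gamma'')+\int(z'-z'')_+\,\mathrm d(\gamma''-\gamma').
$$

The last term is nonnegative. Thus $z'\wedge z''$ is a maximizer for $\gamma'$, and $z'\vee z''$ is one for $\gamma''$.

Applying this twice, some maximizer for $\gamma_\theta+\eta$ dominates $z_\theta\vee\tilde z_\theta$. Let $\phi_+(\theta)=V(\gamma_\theta+\eta)$. For almost every $\theta$,

$$
\int(\tilde z_\theta-z_\theta)_+\,\mathrm d\rho\le\frac{\mathrm d}{\mathrm d\theta}(\phi_+-\phi)(\theta).
$$

Integrate over $I$ and use $0\le\phi_+-\phi\le\eta(S)$.

In the second case, some maximizer for $\gamma_\theta-\eta$ lies below $z_\theta\wedge\tilde z_\theta$. The same argument applies to $\phi(\theta)-V(\gamma_\theta-\eta)\in[0,\eta(S)]$.

(c) Let $\tilde z_\theta$ be a maximizer for $\gamma_\theta+\xi\rho$. The bracket is at most

$$
\int\xi(\tilde z_\theta-z_\theta)\,\mathrm d\rho=\int_0^\infty\Big[\int_{\{\xi>k\}}(\tilde z_\theta-z_\theta)\,\mathrm d\rho+\int_{\{\xi<-k\}}(z_\theta-\tilde z_\theta)\,\mathrm d\rho\Big]\mathrm dk.
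$$

In the first inner integral, use

$$
\tilde z_\theta-z_\theta\le(\tilde z_\theta-z_{\theta+k})_++(z_{\theta+k}-z_\theta).
$$

Since $\gamma_\theta+\xi\rho\le\gamma_{\theta+k}+(\xi-k)_+\rho$, part (b) applies to the first summand. For the second, $\int_I(z_{\theta+k}-z_\theta)\,\mathrm d\theta\le k$ pointwise, because $0\le z\le1$. After integration over $I$, the first inner integral therefore contributes at most

$$
\int(\xi-k)_+\,\mathrm d\rho+k\,\rho(\xi>k).
$$

The integral of this over $k$ is $\int\xi_+^2\,\mathrm d\rho$. Comparing with $z_{\theta-k}$ in the same way bounds the second contribution by $\int\xi_-^2\,\mathrm d\rho$. ∎

To prove Theorem 2, take $\gamma=(-(t-1)\delta_\partial)\oplus t\nu$, $\rho=\mu\oplus0$, and $\theta=-s$. Then $\phi(-s)=\Psi(\mu,\nu)$ and $\mathrm d\varepsilon=\mathrm ds/s^2\le\mathrm ds$.

*Part (i).* If $\phi$ is differentiable at $\theta$, apply Lemma 4(a) to two maximizers, divide by $h$, and let $h\downarrow0$. Their $u$-components agree $\mu$-almost everywhere, and hence on $\operatorname{supp}\mu$ by continuity.

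Otherwise, take limits of maximizers as the parameter approaches $\theta$ from each side. By compactness, this produces two maximizers at $\theta$ whose integrals $\int u\,\mathrm d\mu$ are the two distinct one-sided derivatives. A convex function has only countably many such points.

*Part (ii).* Lemma 4(a) gives

$$
h\|u'_\varepsilon-u_\varepsilon\|_{L^1(\mu)}\le\tau+\phi(\theta+h)+\phi(\theta-h)-2\phi(\theta).
$$

The second difference is nonnegative, and its integral over $\mathbb R$ is $h^2\phi''(\mathbb R)\le h^2$. The integral in (ii) is thus at most $\tau/h+h$. Optimize over $h$.

*Part (iii).* Put $\zeta=(\mu-\tilde\mu)\oplus(\tilde\nu-\nu)$, and let $\tilde\gamma_\theta$ define the perturbed problem. Since $s,t\le2$,

$$
\gamma_\theta-2\zeta_-\le\tilde\gamma_\theta\le\gamma_\theta+2\zeta_+.
$$

The two halves of Lemma 4(b) give the total variation bound.

On every potential, the two objectives differ by at most $2p(\mathsf W_1(\mu,\tilde\mu)+\mathsf W_1(\nu,\tilde\nu))$. Part (ii) therefore applies with $\tau$ equal to twice this quantity, and it gives the other bound.

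*Optimality.* Take $p=1$ and $\varepsilon'=0$. We work on $[-2,2]$ and divide distances and potentials by $4$ at the end. Let $\mu$ be uniform on $[-2,-1]\cup[1,2]$. For $0<h\le1/2$, set

$$
\nu=\tfrac{1-h}2(\delta_{-1}+\delta_1)+h\delta_0,\qquad\tilde\nu=\tfrac{1-h}2(\delta_{-1}+\delta_1)+h\delta_h .
$$

Fix $s\in[3/2,2]$. Put $\ell_\pm=1/s$ for $\nu$, and $\ell_\pm=(1\pm h)/s$ for $\tilde\nu$. Define

$$
u(x)=(1+\ell_\pm-|x|)_+\ \text{ for }\pm x\in[1,2],\qquad w(y)=\min\{1+\ell_+-y,\ 1+\ell_-+y\}.
$$

On the supports, $w(y)-u(x)\le|x-y|$. Consider a plan that uses all of $s\mu$ on $\{u>0\}$ and pairs the atoms at $\pm1$ with their own sides. It splits the atom at $0$ evenly, or pairs the atom at $h$ entirely with the right side. Equality $w-u=c$ holds along this plan, so the pair is optimal.

The regularization in Lemma 1 turns each pair into a potential, and optimality means that $u$ is unchanged $\mu$-almost everywhere. By (i), these are the unique optimal $u$ for almost every $s$. The two functions differ by at least $h/8$ in $L^1(\mu)$, while $\|\nu-\tilde\nu\|_{\mathsf{TV}}=2h$ and $\mathsf W_1(\nu,\tilde\nu)=h^2$. Both exponents in (iii) are therefore optimal. So is the exponent in (ii), from which the $\mathsf W_1$ bound was deduced. ∎

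### A.5 Proof of Corollary 1

We first show that $w$ is unique on $\operatorname{supp}\nu$. Maximizers are closed under maxima and minima, so it suffices to compare two maximizers $z\ge z'$. By Theorem 2(i), $u=u'$ on $\operatorname{supp}\mu$. Equality of the objectives gives

$$
t\int(w-w')\,\mathrm d\nu=(t-1)\big(u(\partial)-u'(\partial)\big).
$$

If $t=1$, we are done. If $t>1$, differentiability in $t$ forces the subgradients $\int w\,\mathrm d\nu-u(\partial)$ and $\int w'\,\mathrm d\nu-u'(\partial)$ to agree. Together with the display, this again gives $\int(w-w')\,\mathrm d\nu=0$.

The rest is the Efron–Stein argument of del Barrio and Loubes (2019). Let $\hat\gamma$ define the empirical problem, and let $\hat z$ be a maximizer. Almost surely, the empirical objectives converge uniformly over potentials. By compactness and uniqueness, the maximum $r_n$ of $|\hat z-z|$ over the two supports tends to zero almost surely.

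Let $Q=V(\hat\gamma)-\int z\,\mathrm d\hat\gamma$, and let primes denote the resampling of one observation. Then

$$
Q-Q'\le\int(\hat z-z)\,\mathrm d(\hat\gamma-\hat\gamma')\le4r_n/n.
$$

The Efron–Stein inequality bounds $\operatorname{Var}Q$ by the sum of $\mathbb E(Q-Q')_+^2$ over the $2n$ observations. Hence $n\operatorname{Var}Q\le32\,\mathbb Er_n^2\to0$. The classical central limit theorem for $\int z\,\mathrm d\hat\gamma$ completes the proof. ∎

### A.6 Proof of Theorem 3

We may assume that both divergences are finite. Let $\gamma=(-s\mu-(t-1)\delta_\partial)\oplus t\nu$, with maximizer $z$, and define

$$
B_\gamma(\eta)=V(\gamma+\eta)-V(\gamma)-\int z\,\mathrm d\eta.
$$

This function of $\eta$ is convex, nonnegative, and zero at the origin. Put $\eta_1=(\mu-\tilde\mu)\oplus0$ and $\eta_2=0\oplus(\tilde\nu-\nu)$. Since $s,t\le2$,

$$
\operatorname{Rem}=B_\gamma(s\eta_1+t\eta_2)\le\tfrac12B_\gamma(4\eta_1)+\tfrac12B_\gamma(4\eta_2).
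$$

For each $t$, Lemma 4(c) with $\rho=\mu\oplus0$ gives $\int_1^2B_\gamma(4\eta_1)\,\mathrm ds\le16\chi^2(\tilde\mu\|\mu)$.

For the other term, homogeneity and convexity give

$$
B_\gamma(4\eta_2)=sB_{\gamma/s}(4\eta_2/s)\le B_{\gamma/s}(4\eta_2).
$$

Here $\gamma/s=(-\mu-r\delta_\partial)\oplus\theta\nu$, with $\theta=t/s$ and $r=(t-1)/s\in[0,1]$. For each $r$, Lemma 4(c) with $\rho=0\oplus\nu$ bounds the integral over $\theta$ by $16\chi^2(\tilde\nu\|\nu)$.

In the one-sided case, $r=0$ and $\theta=1-\varepsilon$. In the other case, $\mathrm d\varepsilon\,\mathrm d\varepsilon'=st^{-2}\,\mathrm d\theta\,\mathrm dr\le2\,\mathrm d\theta\,\mathrm dr$. This proves the first claim.

Finally, take $(\tilde\mu,\tilde\nu)=(\hat\mu_n,\hat\nu_n)$. Each divergence has expectation at most $(K-1)/n$, and the bias equals $\mathbb E\operatorname{Rem}$. Replacing one observation changes the estimator by at most $2/n$, so Efron–Stein bounds its variance by $4/n$. The root mean squared error is at most the bias plus the standard deviation. ∎
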